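# Linear Sketches from One-way Protocols under the Uniform Distribution, without Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subject of this note is the main result (Theorem 8) of Swagato Sanyal's "One-way Communication and Linear Sketching for Uniform Distribution" (ECCC TR16-174, Comment 2), which sharpened Theorem 1.4 of "Linear Sketching over $\mathbb F_2$" by Kannan, Mossel and Yaroslavtsev (ECCC TR16-174). All errors are measured on uniformly random inputs. Let $f$ be a Boolean function, and suppose that $f^+(x,y):=f(x\oplus y)$ has a one-way protocol of cost $c$ and error $\epsilon\in(0,\frac12)$. Sanyal showed that for every $\Delta\in(0,1)$, $f$ has a linear sketch of dimension at most $c/(k(1-\Delta))$ and error at most $2\epsilon/\Delta$, where $k\in(0,1)$ is a universal constant.

We give a simpler proof, which also removes both the constant $k$ and the factor $2$. Consequently, for every $\delta>0$, dimension $(1+1/\delta)c$ suffices for error $(1+\delta)\epsilon$, where the earlier bound reached only $(2+\delta)\epsilon$. The proof consists of Parseval's identity, one induction over affine subspaces, and Jensen's inequality. It uses no information theory, no form of Chang's lemma, and no approximate Fourier dimension.

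&nbsp;

The quantity to be bounded is the following.

**Definition 1** (Linear sketch complexity, Kannan et al. 2016). For $f:\mathbb F_2^n\to\{+1,-1\}$ and $\eta\ge0$, $D^{lin,U}_\eta(f)$ is the least $r$ for which some linear map $L:\mathbb F_2^n\to\mathbb F_2^r$ and some function $g:\mathbb F_2^r\to\{+1,-1\}$ satisfy $\Pr_z[g(Lz)\ne f(z)]\le\eta$, with $z$ uniform in $\mathbb F_2^n$.

From Fourier analysis we use only Parseval's identity, applied to the difference of two Boolean functions. As usual, $\chi_S(y)=(-1)^{S\cdot y}$ and $\hat u(S)=\mathbb E_y[u(y)\chi_S(y)]$ for $S\in\mathbb F_2^n$.

**Fact 2.** For all $u,v:\mathbb F_2^n\to\{+1,-1\}$,
$$\Pr_y[u(y)\ne v(y)]=\frac14\,\mathbb E_y\big(u(y)-v(y)\big)^2=\frac14\sum_S\big(\hat u(S)-\hat v(S)\big)^2 .$$

## 1 Notation

We identify the Boolean cube with $\mathbb F_2^n$, so that $f^+(x,y)=f(x+y)$. Affine subspaces are nonempty, and $\mathbb E_A$ is the average over a uniform point of $A$. We use the convention $0^0=1$.

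Throughout, $f:\mathbb F_2^n\to\{+1,-1\}$, $\epsilon\in(0,\frac12)$ and $\Delta\in(0,1)$ are arbitrary. In a deterministic one-way protocol of cost $c$, Alice sends $m=M(x)\in\{0,1\}^c$ and Bob outputs $b_m(y)\in\{+1,-1\}$. The least cost at which such a protocol computes $f^+$ with error at most $\epsilon$, for uniform $(x,y)$, is $D^{\to,U}_\epsilon(f^+)$. Take a protocol of this cost, and put
$$c=D^{\to,U}_\epsilon(f^+),\qquad \eta=\epsilon/\Delta,\qquad d=D^{lin,U}_\eta(f).$$

For every message $m$ and every $x\in\mathbb F_2^n$, whether or not $M(x)=m$, define
$$e_m(x)=\Pr_y[b_m(y)\ne f(x+y)],\qquad w_m(x)=\max\Big\{0,\;2-\frac{e_m(x)}{\eta}\Big\}.$$
The error of the protocol is $\mathbb E_x\,e_{M(x)}(x)\le\epsilon$, and therefore
$$\mathbb E_x\,w_{M(x)}(x)\ge 2-\Delta. \tag{1}$$

The definition of $d$ enters only through the next claim: no message works well on average over a large affine subspace.

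**Claim 3.** For every message $m$ and every affine subspace $A$ of codimension less than $d$, we have $\mathbb E_A\,e_m>\eta$.

**Proof.** Write $A=\{x:Lx=a\}$, where $L$ has fewer than $d$ rows. Choose $x\in A$ and $z\in\mathbb F_2^n$ uniformly and independently, and let $y=x+z$. Then $y$ is uniform and independent of $x$, so $\Pr[b_m(y)\ne f(z)]=\mathbb E_A\,e_m$.

Given $z$, the point $y$ is uniform on $\{y:Ly=Lz+a\}$. Thus $b_m(y)$ is a random guess for $f(z)$ whose distribution depends only on $Lz$. Fixing the best guess for each value of $Lz$ gives a sketch of error at most $\mathbb E_A\,e_m$. Its dimension is less than $d$, so its error exceeds $\eta$. $\square$

## 2 Bounding Linear Sketch Complexity by $c$

By (1), the weight $w_m(x)$ exceeds $1$ on average when $m$ is the message sent on input $x$. We now show that any one message can have weight noticeably above $1$ only on a fraction of the inputs that is exponentially small in $d$. It will follow that there are many messages.

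**Claim 4.** For every message $m$, $\ \mathbb E_x\,w_m(x)^d\le1$.

**Proof.** Drop the subscript $m$. We show by induction on $j=0,1,\dots,d$ that
$$\mathbb E_A\,w^j\le1\quad\text{for every affine subspace $A$ of codimension at most } d-j .$$
The case $j=0$ is trivial, and the case $j=d$ is the claim.

Let $j\ge1$, and let $A$ have codimension at most $d-j$. By Claim 3, $\mu:=\mathbb E_A\,e>\eta$. The function $y\mapsto f(x+y)$ has Fourier coefficients $\hat f(S)\chi_S(x)$, so Fact 2 gives
$$e=\sum_S q_S,\qquad\text{where}\quad q_S(x)=\tfrac14\big(\hat b(S)-\hat f(S)\chi_S(x)\big)^2 .$$

For $x\in A$ let $t_S(x)=2\,\mathbb E_A\,q_S-q_S(x)$. If $\chi_S$ is constant on $A$, then $t_S=q_S$. Otherwise $\chi_S$ cuts $A$ into two equal halves, and $t_S$ is $q_S$ with its values on the two halves exchanged. In both cases *$t_S$ is nonnegative and depends only on $\chi_S(x)$*.

On $A$ we have $\frac1\mu\sum_S t_S=2-e/\mu\ge2-e/\eta$. The left side is also nonnegative, so
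$$w\le\frac1\mu\sum_S t_S\quad\text{on }A. \tag{2}$$

Conditioning on the value of $\chi_S(x)$ makes $t_S$ a nonnegative constant, and replaces $A$ by an affine subspace of codimension at most $d-(j-1)$. Hence the induction hypothesis gives
$$\mathbb E_A\big[t_S\,w^{j-1}\big]\le\mathbb E_A\,t_S=\mathbb E_A\,q_S. \tag{3}$$

From (2) and (3),
$$\mathbb E_A\,w^j\le\frac1\mu\sum_S\mathbb E_A\big[t_S\,w^{j-1}\big]\le\frac1\mu\sum_S\mathbb E_A\,q_S=1.\qquad\square$$

**Theorem 5.** For every $f:\mathbb F_2^n\to\{+1,-1\}$, $\epsilon\in(0,\frac12)$ and $\Delta\in(0,1)$,
$$D^{lin,U}_{\epsilon/\Delta}(f)\;\le\;\frac{D^{\to,U}_\epsilon(f^+)}{\log_2(2-\Delta)}\;\le\;\frac{D^{\to,U}_\epsilon(f^+)}{1-\Delta}.$$

**Proof.**
$$\begin{aligned}
2^c&\ge\sum_{m\in\{0,1\}^c}\mathbb E_x\,w_m(x)^d&&\text{(Claim 4)}\\
&\ge\mathbb E_x\,w_{M(x)}(x)^d&&\text{(keeping only the term $m=M(x)$)}\\
&\ge(2-\Delta)^d&&\text{(Jensen's inequality and (1)).}
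\end{aligned}$$
Taking logarithms gives the first inequality. The second holds because $\log_2(1+s)\ge s$ for $s\in[0,1]$, by concavity. $\square$

Sketch complexity does not increase when more error is allowed, which gives part (a) below. Part (b) is the case $\Delta=1/(1+\delta)$. These contain Sanyal's Theorem 8 and Corollary 9, respectively.

**Corollary 6.** Let $f:\mathbb F_2^n\to\{+1,-1\}$ and $\epsilon\in(0,\frac12)$.

(a) For every $\Delta\in(0,1)$ and every $k\in(0,1]$,
$$D^{lin,U}_{2\epsilon/\Delta}(f)\le\frac{D^{\to,U}_\epsilon(f^+)}{k(1-\Delta)}.$$

(b) For every $\delta>0$,
$$D^{lin,U}_{(1+\delta)\epsilon}(f)\le\Big(1+\frac1\delta\Big)\,D^{\to,U}_\epsilon(f^+).$$

**Remark 7.** Sanyal's argument has two by-products. Neither is needed above, but both can be recovered.

*Approximate Fourier dimension.* Let $(L,g)$ be a sketch of dimension $d$ and error at most $\epsilon/\Delta$. The Fourier support of $g\circ L$ lies in the row space $R$ of $L$. By Fact 2, $\sum_{S\notin R}\hat f(S)^2\le4\epsilon/\Delta$, and by Theorem 5, $\dim R\le c/(1-\Delta)$.

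*Message entropy in place of cost.* For a message $m$ of probability $p_m>0$, let $s_m=\mathbb E[e_m(x)\mid M(x)=m]/\eta$. If $s_m\le1$, then Claim 4 and Jensen's inequality give $p_m(2-s_m)^d\le1$, so $\log_2(1/p_m)\ge d(1-s_m)$. If $s_m>1$, this last inequality is trivial. Since $\sum_m p_ms_m\le\Delta$, averaging yields $H(M)\ge(1-\Delta)d$.

**Earlier work and acknowledgement of sources:** Sanyal's proof has four stages:

1. It bounds the protocol's error from below by conditional variances of parities.
2. It collects the parities that Alice's message predicts well.
3. It bounds their rank using an estimate for binary entropy and the chain rule for mutual information.
4. It turns Fourier concentration into a sketch by Theorem 3.4 of Kannan et al.

The same method underlies the joint paper of Kannan, Mossel, Sanyal and Yaroslavtsev ("Linear Sketching over $\mathbb F_2$", CCC 2018). The third stage is a version of Chang's lemma (Duke Math. J., 2002), in the entropic form of Impagliazzo, Moore and Russell (SIAM J. Discrete Math., 2014). Quoting that lemma would shorten the text but leave the work in the citation. The present proof selects no set of parities, so there is no rank to bound. Its sketch reuses Bob's own answers, so there is no real-valued approximation to round.

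Three ideas here come from elsewhere. Kannan et al. (arXiv:1611.01879, Lemma 3.7) expand the distance between two shifts of $f$ in the Fourier basis; we do the same for a shift of $f$ and Bob's function. The device in Claim 3, evaluating the last player's function at a random point of a coset, is used by Hosseini, Lovett and Yaroslavtsev ("Optimality of Linear Sketching under Modular Updates", CCC 2019), who combine it with Chang's lemma in a multiparty setting. The induction in Claim 4, which fixes one parity at a time and averages over the choice, is modelled on Karger's contraction argument for counting near-minimum cuts (SODA 1993) and its version for linear codes by Khanna, Putterman and Sudan ("Code Sparsification and its Applications", SODA 2024). No result of these papers is assumed in the proofs above.
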